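\documentclass[10pt]{article}
\usepackage[hmargin=0.9in,height=9.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{deff}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\hR}{\mathbb{R}}
\newcommand{\hU}{\mathbb{U}}
\newcommand{\hV}{\mathbb{V}}
\newcommand{\hJ}{\mathbb{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\vex}{\operatorname{vex}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}

\title{\bf The Price of Forgetting in Zero-Sum\\ Stochastic Differential Games}
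\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum stochastic differential games in which the responding player sees the Brownian path and his opponent's present action, but neither the state nor past actions. Bayraktar and Yao stated a dynamic programming principle for these memoryless strategies. We show that it fails and we measure the loss. For compact action spaces and bounded, uniformly continuous, time-homogeneous coefficients that are Lipschitz in the state, the principle can hold for all payoffs only if the Isaacs Hamiltonian is convex or concave at each state. Under uniform ellipticity the type is the same at all states, so the Isaacs equation must be a Bellman equation. Terminal payoffs already force this when the noise is an additive standard Brownian motion and actions cost nothing. When the controls enter additively, the Filippov--Roxin condition holds and the controlled volatility is determined by its covariance, the largest loss over all payoffs is exactly twice the horizon times the uniform distance from the Hamiltonian to the convex or concave functions. In that case, revealing the whole past at finitely many fixed times does not reduce it.

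\smallskip\noindent{\bf Keywords:} Zero-sum stochastic differential games, Elliott--Kalton strategies, memoryless strategies, dynamic programming principle, Isaacs equations, convex envelope, open-loop controls.
\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we ask what a player of a zero-sum stochastic differential game loses by forgetting the past actions of his opponent. The question comes from Bayraktar and Yao \cite{BY}. To avoid a measurability problem met by Fleming and Souganidis \cite{FS}, they allowed the responding player only strategies of the form $\nu_r=\beta(r,\omega,\mu_r)$, where $\omega$ is the Brownian path and $\mu_r$ is the opponent's present action. They stated a dynamic programming principle for the resulting value. We call such strategies \emph{memoryless}.

In deterministic pursuit games these are the stroboscopic strategies of H\'ajek \cite{Hajek}. They lie between two well studied classes. Elliott--Kalton strategies may use the opponent's entire past, and their value solves the Isaacs equation \cite{FS,BL}. Open-loop controls use the noise alone. An example of Buckdahn, recorded by Pham and Zhang \cite{PZ} and discussed by Possama\"i, Touzi and Zhang \cite{PTZ}, shows that the open-loop game may have no value under the Isaacs condition. Cardaliaguet and Souqui\`ere \cite{CS} treated a deterministic game with a blind player through an equation on probability measures. For each fixed payoff, S\^irbu \cite{Sirbu} showed that observing the state on a fine time grid is nearly optimal.

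The closest analogue of our results that we know concerns first order equations with a Hamiltonian $H(p)$. There, one-step min--max formulas in general only bound the viscosity solution (Bardi and Faggian \cite{BF}), and Roos \cite{Roos} proved, for smooth $H$, that the variational and viscosity solution operators agree only if $H$ is convex or concave. We know of no such necessary condition for stochastic games, nor of a formula for the loss.

Our state process and payoff are
\begin{align}
X_s&=x+\int_t^s b(X_r,\mu_r,\nu_r)\,dr+\int_t^s\sigma(X_r,\mu_r,\nu_r)\,dB_r,\label{sde}\\
Y(t,x,\mu,\nu)&=E\Big[\int_t^T\big(f(X_r,\mu_r,\nu_r)+g(r,X_r)\big)dr+h(X_T)\Big].\label{pay}
\end{align}
Player I chooses $\mu$ and maximizes, and player II responds and minimizes. The action spaces are compact, and $b,\sigma,f$ are bounded, uniformly continuous and Lipschitz in $x$. We regard $(b,\sigma,f)$ as the game and let the \emph{payoff} $(g,h)$ vary. Let $W$ and $w$ be the values when player II uses Elliott--Kalton and memoryless strategies, respectively. The \emph{price of forgetting} is
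\[
\Pi(t,x)=\sup_{(g,h)}\,(w-W)(t,x).
\]
The principle of \cite{BY} amounts to $w=W$ (Proposition \ref{p:dpp}), and a short example shows that it is false (Example \ref{ex:false}). Our results say how generally and how badly it fails.

Theorem \ref{t:rigid} shows that the principle can hold for all payoffs only if, at each state, either the Hamiltonian $H$ is convex, or player II can cancel the influence of player I at no cost, in which case $H$ is concave. Both players may control the volatility, which may degenerate. Under uniform ellipticity one alternative holds at all states. Theorem \ref{t:term} reaches the latter conclusion from terminal payoffs alone when $\sigma$ is the identity and $f=0$. The same conditions are necessary for the open-loop game to have a value for all payoffs (Corollary \ref{c:open}). Thus Buckdahn's phenomenon occurs in every uniformly elliptic game of our class whose Isaacs equation is not a Bellman equation.

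Theorem \ref{t:price} computes the loss. Suppose that the controls enter additively, that the Filippov--Roxin convexity condition holds, and that the controlled volatility is determined by its covariance. Then
\begin{equation}\label{formula}
\Pi(t,x)=2\,(T-t)\,\inf\big\{\|H(x,\cdot)-F\|_\infty:\ F\text{ convex or concave}\big\}.
\end{equation}
The answer is unchanged if player II is told the whole past at finitely many fixed times.

The lower bounds have three ingredients.

\smallskip\noindent i) Unless player II keeps cancelling his opponent's influence, player I can hide the state at negligible cost. She produces $N$ controls whose trajectories are close together but separated, by an amount that does not depend on the strategy of player II (Lemma \ref{l:hide}).

\smallskip\noindent ii) Every bounded smooth function with bounded derivatives is the value $W$ for some payoff, a device familiar from inverse optimality \cite{FK}. We choose one whose first two derivatives at separated points behave like independent samples from a prescribed law (Lemma \ref{l:osc}). Prescribing derivatives outside a small set is in the spirit of Alberti \cite{Alberti}.

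\smallskip\noindent iii) Player I then uses the same action along all $N$ trajectories. A memoryless opponent must give the same reply on all of them, so they stay separated and he loses the gap in Jensen's inequality for $H$. That missing information leads to convex envelopes goes back to Aumann and Maschler \cite{AM}; here the envelope is taken in the derivatives of the value function.

\smallskip
Section \ref{s:game} defines the game and gives the counterexample. The main results and their limits are stated in Section \ref{s:main}. Section \ref{s:hide} contains the construction behind the lower bounds, and all proofs are in Section \ref{s:proofs}.

\subsection{Notation and Preliminaries}

Fix $k,d\in\mathbb N$ and $T>0$. A game starting at time $t$ is played on the Wiener space of $d$-dimensional paths on $[t,T]$, with coordinate process $B$ and augmented filtration $(\cF_r)$. Matrices carry the Frobenius norm, and $|G|$ is the Lebesgue measure of a set of times $G$. Functions in $C_b^\infty$ are bounded together with all their derivatives.

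A \emph{jet} is an element $j=(p,\Gamma)$ of $\hJ=\hR^k\times\mathbb S_k$, where $\mathbb S_k$ is the space of symmetric matrices. We write $\cD\vf=(D_x\vf,D^2_x\vf)$. The convex envelope of $F:\hJ\to\hR$ is $\vex F(j)=\inf\int F\,dm$, the infimum being over finitely supported probabilities $m$ with mean $j$. It is either finite everywhere or identically $-\infty$.

We use without comment that a continuous function has a Borel maximizer over a compact metric space, and that a compact subset of a product of metric spaces contains the graph of a Borel map defined on its projection. We set $\inf\emptyset=\infty$.

\section{Stochastic Differential Games with Memoryless Strategies}\label{s:game}

Let $\hU,\hV$ be compact metric spaces. We assume throughout that
\[
(b,\sigma,f):\hR^k\times\hU\times\hV\to\hR^k\times\hR^{k\times d}\times\hR
\]
is bounded and uniformly continuous. With $c=(b,\sigma)$ and $|c|=|b|+|\sigma|$, we also assume that $c$ and $f$ are $\gamma$-Lipschitz in $x$. A \emph{payoff} is a pair of bounded Lipschitz functions $g$ on $[0,T]\times\hR^k$ and $h$ on $\hR^k$. For $j=(p,\Gamma)$ put
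\begin{gather*}
H(x,j,u,v)=\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,u,v)\Gamma\big)+p\cdot b(x,u,v)+f(x,u,v),\\
H(x,j)=\max_{u\in\hU}\min_{v\in\hV}H(x,j,u,v),\qquad R(x,j,u,v)=H(x,j,u,v)-H(x,j).
\end{gather*}
Let $u^*(x,j)$ be a Borel maximizer in the definition of $H(x,j)$. Then
\begin{equation}\label{safe}
R\big(x,j,u^*(x,j),v\big)\ge0\quad\text{for all }v\in\hV.
\end{equation}

\subsection{Strategies and Value Functions}

Controls are progressively measurable processes with values in $\hU$ or $\hV$, identified if they agree $dr\times dP$-a.e.

\begin{deff}
(1) An Elliott--Kalton strategy maps $\hU$-valued controls to $\hV$-valued ones in such a way that, for every $s$, controls that agree on $[t,s]$ have images that agree on $[t,s]$.

\noindent(2) It is memoryless if it has the form $\beta(\mu)_r(\omega)=\beta(r,\omega,\mu_r(\omega))$, for a map $\beta$ that is jointly progressively measurable in $(r,\omega)$ and Borel in $u$. We write $\beta_r(u)$ for $\beta(r,\omega,u)$.

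\noindent(3) Let $\pi=\{t=s_0<\dots<s_m=T\}$. An Elliott--Kalton strategy $\beta$ is $\pi$-memoryless if for each $i$ and each control $\mu$ there is a memoryless $\beta'$ such that $\beta(\mu')=\beta'(\mu')$ on $[s_i,s_{i+1})$ whenever $\mu'=\mu$ on $[t,s_i)$.
\end{deff}

In (3), player II learns the whole past at the times $s_i$. We define $W(t,x)$, $w(t,x)$ and $w^\pi(t,x)$ as $\inf_\beta\sup_\mu Y(t,x,\mu,\beta(\mu))$ over the classes (1), (2) and (3), respectively. Thus $W\le w^\pi\le w$. The function $w$ is bounded and Lipschitz in $x$. It is the value $w_1$ of \cite{BY} for the generator $f+g$, the exponent $q=2$, and constant obstacles too far apart to be reached.

We rely on two classical facts about the Isaacs equation
\begin{equation}\label{pde}
-\partial_tz-H(x,\cD z)-g=0\ \text{ on }[0,T)\times\hR^k,\qquad z(T,\cdot)=h.
\end{equation}
\begin{itemize}
\item[(F1)] $W$ is the unique bounded continuous viscosity solution of \eqref{pde}. It satisfies the dynamic programming principle for Elliott--Kalton strategies at deterministic times \cite{FS}.
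\item[(F2)] A bounded upper semicontinuous subsolution $z$ with $z(T,\cdot)\le h$ satisfies $z\le W$ \cite{Ishii,CIL}. Hence, if $z$ is a subsolution with $H+\Delta$ in place of $H$ for a constant $\Delta$, then $z\le W+\Delta(T-t)$.
\end{itemize}

\subsection{The Dynamic Programming Principle}

We say that \emph{the principle holds} for a payoff if, for all $x$ and all $t<s\le T$ with $s\in\mathbb Q\cup\{T\}$,
\begin{equation}\label{dpp}
w(t,x)\le\inf_{\beta\text{ memoryless}}\ \sup_\mu E\Big[\int_t^s\big(f(X_r,\mu_r,\beta_r(\mu_r))+g(r,X_r)\big)dr+w(s,X_s)\Big].
\end{equation}
This is the first assertion of \cite[Theorem 2.1]{BY}, restricted to constant stopping times.

\begin{prop}\label{p:dpp}
For each payoff the following are equivalent: (a) the principle holds; (b) the upper semicontinuous envelope $w^*$ is a viscosity subsolution of \eqref{pde}; (c) $w=W$.
\end{prop}

\begin{exam}\label{ex:false}
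The simplest counterexample uses time-dependent coefficients, which \cite{BY} allows. Take $k=1$, $T=2$, $\hU=\hV=[-1,1]$, $\sigma=f=g=0$, $h(x)=|x|$ and $b=u\mathbf 1_{\{r<1\}}+v\mathbf 1_{\{r\ge1\}}$. The obstacles $-1$ and $|x|+3$ are never reached. Since $w(1,x)=(|x|-1)^+$, the right side of \eqref{dpp} vanishes for $(t,x,s)=(0,0,1)$. Against any memoryless $\beta$, however, the controls $\pm\mathbf 1_{[0,1)}$ give $X_2=\pm1+\int_1^2\beta_r(0)\,dr$. Hence $w(0,0)\ge1$.
\end{exam}

\begin{rem}
In the proof of \cite[Theorem 2.1]{BY}, strategies are pasted along sets $A^n_i$ defined by the position of the state. These sets depend on $\mu$, so the pasted strategy does too, and one cannot then take the supremum over $\mu$. The later paper \cite{BY2} allows strategies with memory and is not affected.
\end{rem}

\section{The Price of Forgetting and the Shape of the Hamiltonian}\label{s:main}

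A \emph{counter-control} is a Borel map $a:\hU\to\hV$. Its Hamiltonian $H^a(x,j)=\sup_uH(x,j,u,a(u))$ is convex in $j$, and $H^a\ge H$. We call $a$ \emph{neutral at $x$} if $c(x,u,a(u))$ does not depend on $u$; compare the control neutralizers of \cite{BY2}. In that case $H^a(x,\cdot)$ is affine. Therefore
\[
H^\circ(x,j)=\inf\{H^a(x,j):a\text{ is neutral at }x\}
\]
is concave in $j$, or identically $\infty$, and $H^\circ\ge H$. We set
\[
\Delta_1(x)=\sup_j\,(H-\vex H)(x,j),\qquad\Delta_2(x)=\sup_j\,(H^\circ-H)(x,j),\qquad\Delta=\Delta_1\wedge\Delta_2,
\]
where the envelope is taken in $j$. Player II has two ways of doing without memory. He can use a fixed counter-control, or he can neutralize player I and compute the state from the noise.

\begin{prop}\label{p:upper}
Let $\Delta'\in[0,\infty)$. Suppose that $H^a\le H+\Delta'$ on $\hR^k\times\hJ$ for one counter-control $a$, or that $H^\circ\le H+\Delta'$ on $\hR^k\times\hJ$. Then $\Pi(t,x)\le(T-t)\Delta'$ for all $(t,x)$.
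\end{prop}

Our first theorem gives conditions under which nothing better is possible in the worst case. Call the game \emph{separated} if
\[
b=b_0(x)+b_1(u,v),\qquad\sigma=\big(\sigma_0(x),\sigma_1(u,v)\big),\qquad f=f(u,v),
\]
where either block of $\sigma$ may be absent. Then $R$ and $\Delta$ do not depend on $x$. The Filippov--Roxin condition is
\[
({\bf C})\qquad\big\{\big(b(x,u,v),\sigma\sigma^T(x,u,v),z\big):v\in\hV,\ z\ge f(x,u,v)\big\}\text{ is convex for all }(x,u).
\]
Define $\Pi^\pi$ like $\Pi$, with $w^\pi$ in place of $w$.

\begin{thm}\label{t:price}
(1) For every game and every $x$, $\displaystyle\liminf_{t\uparrow T}\frac{\Pi(t,x)}{T-t}\ge\Delta(x)$.

\noindent(2) If the game is separated, then $\Pi(t,x)\ge\Pi^\pi(t,x)\ge(T-t)\Delta$ for all $t<T$, all $x$ and all partitions $\pi$. If $({\bf C})$ also holds, then
\[
\Pi(t,x)=\Pi^\pi(t,x)=(T-t)\Delta.
\]
(3) If the game is separated, $({\bf C})$ holds, and $\sigma_1$ is absent or is a function of $\sigma_1\sigma_1^T$, then \eqref{formula} holds.
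\end{thm}

\begin{exam}
Let $dX=(2\mu+\nu)dr+dB$ on $\hR$, with actions in $[-1,1]$ and $f=-v$. Then $H=\frac12\Gamma+2|p|-|p-1|$, $\vex H=\frac12\Gamma+|p|-1$ and $H^\circ=\infty$. Hence $\Pi(t,x)=2(T-t)$.
\end{exam}

For general coefficients we have the following dichotomy.

\begin{thm}\label{t:rigid}
(1) If the principle holds for every payoff, then at each $x$ the function $H(x,\cdot)$ is convex or equals the concave function $H^\circ(x,\cdot)$.

\noindent(2) Suppose that $\sigma\sigma^T\ge\lambda I$ for some $\lambda>0$, and that $\Pi$ vanishes at one point of $[0,T)\times\hR^k$. Then
\begin{equation}\label{dich}
H(x,\cdot)\text{ is convex for all }x,\qquad\text{or}\qquad H(x,\cdot)=H^\circ(x,\cdot)\text{ for all }x.
\end{equation}
(3) Conversely, the principle holds for every payoff if $H\equiv H^\circ$, or if $H\equiv H^a$ for one counter-control $a$.
\end{thm}

\begin{thm}\label{t:term}
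Let $k=d$, $\sigma=I$ and $f=0$. If the principle holds for all payoffs with $g=0$ and $h\in C_b^\infty$, then \eqref{dich} holds.
\end{thm}

Since $\sup_\mu\inf_\nu Y\le W\le w\le\inf_\nu\sup_\mu Y$, Proposition \ref{p:dpp} and these two theorems give the following.

\begin{cor}\label{c:open}
Suppose that the open-loop game has a value for all payoffs and all initial data. Then $H(x,\cdot)$ is convex or concave at each $x$, and \eqref{dich} holds if $\sigma\sigma^T$ is uniformly elliptic. When $\sigma=I$ and $f=0$, it is enough to assume this for terminal payoffs.
\end{cor}

\begin{rem}
We have a necessary and sufficient condition for the principle to hold for all payoffs in two cases: separated games satisfying $({\bf C})$, and uniformly elliptic games whose Hamiltonian is nonconvex at some state. Among the other games with a convex Hamiltonian we only have the sufficient conditions of Theorem \ref{t:rigid}(3). Also, $\Pi$ involves no bound on the payoff, and the payoffs we construct oscillate rapidly. So Theorem \ref{t:price}(2) is consistent with the convergence in \cite{Sirbu}, which is for a fixed payoff.
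\end{rem}

\section{Hiding the State}\label{s:hide}

\subsection{Regret and Approximate Neutrality}

If $W$ is of class $C^{1,2}$ with bounded derivatives, It\^o's formula and \eqref{pde} give
\begin{equation}\label{regret}
Y(t,x,\mu,\nu)-W(t,x)=E\int_t^TR\big(X_r,\cD W(r,X_r),\mu_r,\nu_r\big)dr.
\end{equation}
We call the integrand the \emph{regret}. By (F1), any $\vf\in C_b^\infty([0,T]\times\hR^k)$ is the value $W$ for the payoff
\begin{equation}\label{inverse}
g=-\partial_t\vf-H(x,\cD\vf),\qquad h=\vf(T,\cdot).
\end{equation}

Fix increasing finite $1/n$-nets $\hU_n$ of $\hU$. For $a:\hU_n\to\hV$, let $\osc_n(x,a)$ be the diameter of the set $\{c(x,u,a(u)):u\in\hU_n\}$, and put
\[
H_n(x,j)=\min_{a:\hU_n\to\hV}\Big\{\max_{u\in\hU_n}H(x,j,u,a(u))+n\osc_n(x,a)\Big\}.
\]
For fixed $n$ and $j$ this function is bounded and Lipschitz in $x$. It is also continuous in $(x,j)$.

\begin{lemm}\label{l:Hn}
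As $n\to\infty$, $H_n\uparrow H^\circ$ pointwise, and $\sup_x(H-H_n)^+(x,j)\to0$ for each $j$.
\end{lemm}

For jets $j_1,\dots,j_L$ with mean $\bar j$, define
\begin{equation}\label{pq}
\mathsf p(x)=\frac1L\sum_l(H_n-H)(x,j_l),\qquad\mathsf q(x)=H(x,\bar j)-\frac1L\sum_lH(x,j_l).
\end{equation}
These will be the rates at which player II loses before and after the state is hidden.

\begin{lemm}\label{l:jets}
If $0<\Delta'<\Delta(x)$, there are $n$ and $j_1,\dots,j_L$ with $\mathsf p(x)>\Delta'$ and $\mathsf q(x)>\Delta'$.
\end{lemm}

\subsection{Separating Trajectories}

In the rest of this section $t\le t_0<t_1\le T$, the strategy $\beta$ is memoryless, and all state processes start at time $t_0$ from the same square-integrable $\cF_{t_0}$-measurable point. Two standard estimates will be used. First, $E|X_r-X_{r'}|^2\le C|r-r'|$. Second, $\beta(\mu)$ and $\beta(\mu')$ agree wherever $\mu$ and $\mu'$ do. So for a stopping time $\zeta$, Gronwall's inequality gives
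\begin{equation}\label{stab}
|\{r<\zeta:\mu_r\ne\mu'_r\}|\le\theta\ \text{ a.s.}\quad\Longrightarrow\quad E\sup_{r\le\zeta}|X_r-X'_r|^2\le C\theta.
\end{equation}

\begin{lemm}\label{l:hide}
Given $n$ and $\delta_0,\e_0\in(0,1)$, there are $\theta\in(0,\e_0^2]$ and $\eta_0\in(0,1]$ such that the following holds for every $\beta$, every starting point and every control $\bar\mu$ with state $\bar X$. Let
\[
G=\{r\in[t_0,t_1):\osc_n(\bar X_r,\beta_r)>\delta_0\},\qquad\tau=\inf\{r:|G\cap[t_0,r]|\ge\theta\}\wedge t_1.
\]
Then there are controls $\mu^\eta$, $0\le\eta\le\eta_0$, with states $X^\eta$, that equal $\bar\mu$ outside $G\cap[t_0,\tau)$ and have this property. If $\eta>0$ and $\tau_\eta$ is the first time that $|X^\eta-X^0|=\eta$, then $\mu^\eta=\mu^0$ from $\tau_\eta$ on, and
\[
P(\tau<t_1,\ \tau_\eta>\tau)\le\e_0.
\]
\end{lemm}

\subsection{Oscillating Value Functions}

\begin{lemm}\label{l:osc}
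Given $j_1,\dots,j_L\in\hJ$ and $\eta,\delta\in(0,1)$, there are a finite set $S$, functions $\psi_\varsigma\in C_b^\infty(\hR^k)$ and Borel maps $\ell_\varsigma:\hR^k\to\{1,\dots,L\}$, $\varsigma\in S$, such that for $\varsigma$ uniform on $S$:

\noindent(i) for each $x$, $\ell_\varsigma(x)$ is uniform, and $|\cD\psi_\varsigma(x)-j_{\ell_\varsigma(x)}|\le\delta$ with probability at least $1-\delta$;

\noindent(ii) if $\eta\le|x-x'|\le1$, then $\ell_\varsigma(x)$ and $\ell_\varsigma(x')$ are independent.
\end{lemm}

The next result is the main step. Note that $\vf$ is chosen before $\beta$.

\begin{prop}\label{p:core}
Let $n\in\mathbb N$, let $j_1(r),\dots,j_L(r)$ be $\hJ$-valued step functions, and define $\mathsf p(r,x)$ and $\mathsf q(r,x)$ by \eqref{pq}. For each $\e>0$ there is $\vf\in C_b^\infty$, vanishing for $r\notin(t_0,t_1)$, with the following property. For every memoryless $\beta$ and every starting point, there are a control $\bar\mu$ with state $\bar X$ and a stopping time $\tau\in[t_0,t_1]$ such that, for all stopping times $\zeta\in[\tau,t_1]$,
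\[
\sup_\mu E\int_{t_0}^{t_1}R\big(X_r,\cD\vf(r,X_r),\mu_r,\beta_r(\mu_r)\big)dr\ge E\Big[\int_{t_0}^\tau\mathsf p(r,\bar X_r)dr+\int_\tau^\zeta\mathsf q(r,\bar X_r)dr\Big]-\e.
\]
\end{prop}

\section{Proofs}\label{s:proofs}

\subsection{Proofs of Propositions \ref{p:dpp} and \ref{p:upper}}

\pf{Proposition \ref{p:dpp}} Assume (a). Let $\phi\in C_b^\infty$ satisfy $\phi\ge w^*$, with equality at $(t,x)$, $t<T$. Put $\Lambda=(\partial_t\phi+g)(t,x)+H(x,\cD\phi(t,x))$, and choose a counter-control $a$ with $H^a=H$ at $(x,\cD\phi(t,x))$. Take $(t_i,x_i)\to(t,x)$ with $w(t_i,x_i)\to w^*(t,x)$, and a rational $s\in(t,T)$. Using $\beta_r=a$ in \eqref{dpp} and applying It\^o's formula, we get
\[
(w-\phi)(t_i,x_i)\le(s-t_i)\big(\Lambda+C\sqrt{s-t_i}+o(1)\big).
\]
Letting $i\to\infty$ and then $s\downarrow t$ gives $\Lambda\ge0$, which is (b).

Since $|w(t,\cdot)-h|\le C\sqrt{T-t}$ and $w\ge W$, (b) and (F2) imply (c). Finally, (c) and (F1) imply (a), because restricting the class of strategies can only increase the infimum. \qed

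\pf{Proposition \ref{p:upper}} Fix a payoff. Suppose first that $H^a\le H+\Delta'$. The strategy $\beta_r=a$ bounds $w$ by the value of the maximization problem whose action space is the closure of the graph of $a$. By (F1) this value solves \eqref{pde} with Hamiltonian $H^a$, and (F2) gives the claim.

Now suppose that $H^\circ\le H+\Delta'$. Player II will follow a guide, as in \cite{KS}. Split $[t,T]$ by points $r_i$ into intervals of equal length $\e$, and let $\hat x$ be a Borel choice of a point of $\e\mathbb Z^k$ nearest to $x$. If $a$ is neutral at a lattice point $y$, let $(b^a,\sigma^a)$ be the common value of $c(y,u,a(u))$, and let $f^a=\sup_uf(y,u,a(u))$. Choose a countable family $\mathcal A(y)$ of such $a$ whose triples $(b^a,\sigma^a,f^a)$ are dense among all these triples. Define Borel functions by $z_\e(T,\cdot)=h$ and
\[
z_\e(r_i,x)=\inf_{a\in\mathcal A(\hat x)}\Big\{\e f^a+\e g(r_i,x)+Ez_\e\big(r_{i+1},x+\e b^a+\sigma^a(B_{r_{i+1}}-B_{r_i})\big)\Big\}.
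\]
We have $|z_\e(r_i,\cdot)-h|\le C\sqrt{T-r_i}$. The scheme is monotone and commutes with constants. For $\phi\in C_b^\infty$ in place of $z_\e$, its right side is at most
\[
\phi+\e\big(\partial_t\phi+H(x,\cD\phi)+g+\Delta'\big)+O(\e^{3/2}),
\]
evaluated at $(r_i,x)$, with a uniform error. By the argument of Barles and Souganidis \cite{BS}, the upper relaxed limit of $z_\e$ is a subsolution for $H+\Delta'$ on $[t,T)\times\hR^k$. So $\limsup_{\e\to0}z_\e(t,x)\le W(t,x)+\Delta'(T-t)$ by (F2).

Let $Z$ start at $x$ and have coefficients $(b^{a_i},\sigma^{a_i})$ on $[r_i,r_{i+1})$, where $a_i$ is the first $\e^2$-minimizer at $(r_i,Z_{r_i})$. As $Z$ depends on $B$ alone, setting $\beta_r=a_i$ on $[r_i,r_{i+1})$ defines a memoryless strategy. For every $\mu$, neutrality shows that the coefficients of $Z$ equal $c(\widehat{Z_{r_i}},\mu_r,\beta_r(\mu_r))$. Thus $Z$ is an Euler scheme for $X$, and $E\sup_r|X_r-Z_r|^2\le C\e$ uniformly in $\mu$. Hence $w(t,x)\le z_\e(t,x)+C\sqrt\e$. \qed

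\subsection{Proofs of Section \ref{s:hide}}

\pf{Lemma \ref{l:Hn}} Clearly $H_n\le H_{n+1}\le H^\circ$. Also $H_n(x,j)\ge\max_{u\in\hU_n}\min_vH(x,j,u,v)$, which gives the second claim by uniform continuity.

Suppose that $M=\sup_nH_n(x,j)<\infty$, and let $a_n$ be minimizers. Then $\osc_n(x,a_n)\to0$. So along a subsequence, $c(x,u,a_n(u))$ tends to some $\xi$, uniformly in $u\in\hU_n$. Given $u\in\hU$, take $u_n\in\hU_n$ tending to $u$, and a limit point $v$ of $a_n(u_n)$ along this subsequence. Then $c(x,u,v)=\xi$ and $H(x,j,u,v)\le M$. The set of pairs $(u,v)$ with these two properties is compact, so it contains the graph of a counter-control. Hence $H^\circ(x,j)\le M$. \qed

\pf{Lemma \ref{l:jets}} We drop $x$ from the notation. It suffices to find a finitely supported probability $m$, with mean $\bar j$, such that
\begin{equation}\label{both}
\int(H^\circ-H)\,dm>\Delta'\qquad\text{and}\qquad H(\bar j)-\int H\,dm>\Delta'.
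\end{equation}
Indeed, Lemma \ref{l:Hn} then lets us replace $H^\circ$ by $H_n$, and by continuity we can make the weights rational.

Suppose that $\vex H$ is finite. Since $\Delta_1>\Delta'$, some $m$ satisfies the second inequality. The first is trivial if $H^\circ\equiv\infty$. Otherwise $H^\circ-\vex H$ is a nonnegative concave function on a vector space, hence constant. Then $H^\circ$ is affine, so $\int H^\circ dm=H^\circ(\bar j)\ge H(\bar j)$, and the first inequality follows from the second.

Suppose that $\vex H\equiv-\infty$. Choose $j_0$ and $\lambda\in(0,1)$ with $(1-\lambda)(H^\circ-H)(j_0)>\Delta'$. Then choose $m'$ with mean $j_0$ such that $\lambda\big(H(j_0)-\int H\,dm'\big)>\Delta'$. As $H^\circ\ge H$, the measure $m=(1-\lambda)\delta_{j_0}+\lambda m'$ satisfies \eqref{both}. \qed

\pf{Lemma \ref{l:hide}} Let $e$ be uniform on the unit sphere of $\hR^k$ and independent of $B$. Choose $\kappa\in(0,\delta_0/2)$ such that $|e\cdot y|<\kappa|y|$ has probability at most $\e_0/4$ for every $y$.

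For $r\in G$, choose in a progressively measurable way $u_r,u'_r\in\hU_n$ such that
\[
(\alpha_r,\Sigma_r)=c(\bar X_r,u_r,\beta_r(u_r))-c(\bar X_r,u'_r,\beta_r(u'_r))
\]
satisfies $|\alpha_r|+|\Sigma_r|>\delta_0$. Put $G'=G\cap[t_0,\tau)$ and $I(e)=\int_{G'}(|e\cdot\alpha_r|+|\Sigma_r|^2)\,dr$. For each $(r,\omega)$ in $G$, the integrand is at least $\kappa\delta_0/2$, except for a set of $e$ of probability at most $\e_0/4$. On $\{\tau<t_1\}$ we have $|G'|=\theta$. By Markov's inequality and Fubini's theorem, some deterministic $e$ therefore satisfies
\begin{equation}\label{dir}
P\big(\tau<t_1,\ I(e)<\kappa\delta_0\theta/4\big)\le\e_0/2.
\end{equation}
Fix this $e$, and exchange $u_r$ and $u'_r$ where necessary so that $e\cdot\alpha_r\ge0$.

Let $\mu^+=u$ and $\mu^0=u'$ on $G'$, and let both equal $\bar\mu$ elsewhere. Put $D=X^+-X^0$, and let $\tau_\eta$ be the first time that $|D|=\eta$. Define $\mu^\eta$ as $\mu^+$ before $\tau_\eta$ and as $\mu^0$ afterwards.

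The coefficients of $D$ are bounded, and they differ from $\mathbf 1_{G'}(\alpha,\Sigma)$ by at most $\gamma|D|+2\gamma\mathbf 1_{G'}|X^0-\bar X|$. Hence the drift of $e\cdot D+|D|^2$ is at least
\[
\mathbf 1_{G'}\big(e\cdot\alpha+|\Sigma|^2-C|X^0-\bar X|\big)-C|D|.
\]
Stopping at $\tau_\eta\wedge\tau$ and using \eqref{stab}, we get $E[I(e);\tau_\eta>\tau]\le C(\eta+\theta^{3/2})$, where $C$ depends only on the game. Together with \eqref{dir}, this gives
\[
P(\tau<t_1,\ \tau_\eta>\tau)\le\frac{\e_0}2+\frac{4C(\eta+\theta^{3/2})}{\kappa\delta_0\theta}.
\]
It remains to choose $\theta$, and then $\eta_0$, small enough. \qed

\pf{Lemma \ref{l:osc}} Write $j_l=(p_l,\Gamma_l)$. Choose $\lambda>0$ with $\lambda\sqrt k<\eta$ and $\lambda\sqrt k\max_l|\Gamma_l|\le\delta$, and integers $M\ge k/\delta$ and $Q>1+1/\lambda$. An element $\varsigma\in S$ consists of a number $i\in\{0,\dots,M-1\}$ and a map $\ell:(\mathbb Z/Q\mathbb Z)^k\to\{1,\dots,L\}$. Partition $\hR^k$ into the cubes
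\[
\lambda\big(z+\tfrac iM(1,\dots,1)+[0,1)^k\big),\qquad z\in\mathbb Z^k,
\]
and let $\ell_\varsigma=\ell(z\bmod Q)$ on the cube with index $z$. On a cube with center $y$ and label $l$, put
\[
\psi_\varsigma(x)=\chi(x-y)\big(p_l\cdot(x-y)+\tfrac12(x-y)^T\Gamma_l(x-y)\big).
\]
Here $\chi$ is a fixed smooth cutoff that vanishes near the boundary of the cube and equals $1$ at distance $\lambda/(4M)$ or more from it.

Each coordinate of a point $x$ is within $\lambda/(3M)$ of a dividing hyperplane for at most one $i$. This gives (i). If $\eta\le|x-x'|\le1$, then for each $i$ the two points lie in cubes whose indices differ modulo $Q$. This gives (ii). \qed

\pf{Proposition \ref{p:core}} It suffices to take $\e<1$ and obtain an error $C\e$. Here $C$ depends only on the game, on $n$ and on the jets.

\step{a) The function $\vf$.} Take $N\ge L/\e^2$. Let $\theta,\eta_0$ be given by Lemma \ref{l:hide} for $\delta_0=\e$ and $\e_0=\e/N$.

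Suppose that two states are distinct at a stopping time and are afterwards driven by the same pair of controls. By the Lipschitz condition, the logarithm of their distance is then an It\^o process with coefficients bounded in terms of $\gamma$. So there is $K\ge1$ such that, with probability at least $1-\e/N$, the distance stays within a factor $K$ of its initial value. Put
\[
\eta_i=\eta_0(2K)^{-2i}\quad(1\le i\le N),\qquad\eta=\eta_N/(4K),\qquad\delta=\e^2\eta^2/N.
\]
Apply Lemma \ref{l:osc} with these $\eta,\delta$ to each of the finitely many values of $(j_1(r),\dots,j_L(r))$.

Divide $[t_0,t_1)$ into \emph{periods} of length at most $\lambda\le\e^2$ on which the jets are constant, and let $[r]$ be the left end of the period containing $r$. Divide each period into equal slots indexed by the corresponding set $S$. On slot $\varsigma$ put
\[
\vf(r,x)=\chi(r)\psi_\varsigma(x),\qquad\ell(r,x)=\ell_\varsigma(x).
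\]
Here $0\le\chi\le1$ is smooth, has compact support in the interior of the slot, and equals $1$ outside a fraction $\delta$ of it. Call $(r,x)$ \emph{good} if $|\cD\vf(r,x)-j_{\ell(r,x)}(r)|\le\delta$. For each $x$, the other times make up a fraction at most $2\delta$ of each period.

The bounds on the spatial derivatives of $\vf$ do not depend on $\lambda$. We can therefore fix $\lambda$ so small that, for all controls of both players, replacing $X_r$ by $X_{[r]}$ in the regret changes its expected integral by at most $\e$. This determines $\vf$.

\step{b) The control $\bar\mu$.} Fix $\beta$. First let $\bar\mu_r$ maximize $f(\bar X_{[r]},u,\beta_r(u))$ over $u\in\hU_n$, and let $\tau$ be as in Lemma \ref{l:hide}. From time $\tau$ on, switch to $\bar\mu_r=u^*(\bar X_{[r]},\bar j(r))$; this does not change $\tau$. Write
\[
\bar R_r(l)=R\big(\bar X_r,j_l(r),\bar\mu_r,\beta_r(\bar\mu_r)\big),\qquad e_r=C\big(\e+|\bar X_r-\bar X_{[r]}|\big),
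\]
so that $Ee_r\le C\e$.

If $r<\tau$ and $r\notin G$, all actions in $\hU_n$ produce the same $(b,\sigma)$ up to $\e$. So $\bar\mu_r$ nearly maximizes $H(\bar X_r,j_l(r),u,\beta_r(u))$ over $\hU_n$, for every $l$ at once. The definition of $H_n$ then gives
\begin{equation}\label{before}
\bar R_r(l)\ge(H_n-H)\big(\bar X_{[r]},j_l(r)\big)-e_r\qquad(r<\tau,\ r\notin G).
\end{equation}
Since $H(x,j,u,v)$ is affine in $j$, \eqref{safe} gives
\begin{equation}\label{after}
\frac1L\sum_l\bar R_r(l)\ge\mathsf q(r,\bar X_r)-e_r\qquad(r\ge\tau).
\end{equation}

\step{c) The $N$ competitors.} Let $\bar X^i$ be the state of the control $\mu^{\eta_i}$ from Lemma \ref{l:hide}. Outside an event of probability $2\e$, if $\tau<t_1$ then $\eta_i/K\le|\bar X^i-X^0|\le K\eta_i$ on $[\tau,t_1]$ for all $i$. Consequently $3\eta\le|\bar X^i-\bar X^{i'}|\le1/2$ there, for $i\ne i'$.

Given $\zeta$, define a control $\tilde\mu^i$ and its state $\tilde X^i$, period by period, by
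\[
\tilde\mu^i_r=\begin{cases}\mu^{\eta_i}_r&\text{if $r<\zeta$ and $(r,\tilde X^i_{[r]})$ is good},\\[1mm]
u^*\big(\tilde X^i_{[r]},\cD\vf(r,\tilde X^i_{[r]})\big)&\text{otherwise}.\end{cases}
\]
Before $\zeta$ it differs from $\mu^{\eta_i}$ for a total time at most $2\delta T$. By \eqref{stab},
\[
E\sup_{r\le\zeta}|\tilde X^i_r-\bar X^i_r|^2\le C\delta,\qquad E\sup_{r\le\zeta}|\tilde X^i_r-\bar X_r|\le C\e.
\]
By Chebyshev's inequality and the choice of $\delta$, outside an event of probability $C\e$ we have
\begin{equation}\label{sep}
\eta\le|\tilde X^i_r-\tilde X^{i'}_r|\le1\qquad\text{for all }r\in[\tau,\zeta)\text{ and }i\ne i'.
\end{equation}

Let $\ell^i_r=\ell(r,\tilde X^i_{[r]})$, and consider the regret with $\tilde X^i_{[r]}$ in place of $\tilde X^i_r$. In the second case of the definition of $\tilde\mu^i$ it is nonnegative by \eqref{safe}, however large $\cD\vf$ may be. In the first case the jet is within $\delta$ of $j_{\ell^i_r}(r)$, so the regret is bounded by $C$. Moreover, $\tilde\mu^i=\bar\mu$ before $\zeta$ except for a total time $\theta+2\delta T$. Hence the expected total regret of $\tilde\mu^i$ is at least
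\begin{equation}\label{each}
E\int_{t_0}^\zeta\bar R_r(\ell^i_r)\,dr-C\e.
\end{equation}

\step{d) Averaging.} At most two periods contain $\tau$ or $\zeta$, and they contribute an error $C\e$. In every period, $\ell^i_r$ takes each value for the same length of time. So \eqref{before} and $|G\cap[t_0,\tau)|\le\theta$ give
\[
E\int_{t_0}^\tau\bar R_r(\ell^i_r)\,dr\ge E\int_{t_0}^\tau\mathsf p(r,\bar X_r)\,dr-C\e.
\]
Next let $m_r(l)$ be the fraction of indices $i$ with $\ell^i_r=l$. Consider a period contained in $[\tau,\zeta)$, on the event \eqref{sep}. When $r$ is uniform in this period, the $\ell^i_r$ are uniform and pairwise independent. So the time average of $\sum_l|m_r(l)-1/L|$ over the period is at most $\sqrt{L/N}\le\e$. At each time, whatever $\beta_r$ is,
\[
\frac1N\sum_i\bar R_r(\ell^i_r)\ge\frac1L\sum_l\bar R_r(l)-C\sum_l\Big|m_r(l)-\frac1L\Big|.
\]
With \eqref{after}, this shows that the mean of \eqref{each} over $i$ is at least the claimed bound, with error $C\e$. So one of the controls $\tilde\mu^i$ achieves that bound. \qed

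\subsection{Proofs of Theorems \ref{t:price} and \ref{t:rigid}}

\pf{Theorem \ref{t:price}} (1) Let $0<\Delta'<\Delta(x)$, and take $n$ and constant jets from Lemma \ref{l:jets}. Apply Proposition \ref{p:core} on $[t,T]$ with $\zeta=T$. As $\mathsf p$ and $\mathsf q$ are Lipschitz, \eqref{regret} and \eqref{inverse} give
\[
\Pi(t,x)\ge(T-t)\Delta'-C(T-t)^{3/2}.
\]

(2) In a separated game $\mathsf p$ and $\mathsf q$ do not depend on $x$. For $0<\Delta'<\Delta$, apply Proposition \ref{p:core} on each interval of $\pi$, with $\zeta$ its right end, and let $\vf$ be the sum of the resulting functions. Against a $\pi$-memoryless strategy we build $\mu$ one interval at a time. Once $\mu$ is fixed on $[t,s_i)$, the strategy is memoryless on $[s_i,s_{i+1})$. So $\mu$ can be continued with expected regret at least $(s_{i+1}-s_i)\Delta'-2\e$ on that interval. Summing gives $\Pi^\pi\ge(T-t)\Delta$.

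Now assume $({\bf C})$ and fix $x$. We claim that
\begin{equation}\label{claim}
\text{if $F:\hJ\to\hR$ is convex and $H(x,\cdot)\le F$, then $H^a(x,\cdot)\le F$ for some counter-control $a$.}
\end{equation}
Fix $u$, and intersect the set in $({\bf C})$ with $\{z\le\|f\|_\infty\}$ to get a compact convex set. On it, the expression $p\cdot b+\frac12\operatorname{tr}(\sigma\sigma^T\Gamma)+z-F(j)$ is affine in $(b,\sigma\sigma^T,z)$, and it is concave in $j$. The minimax theorem \cite{Sion} gives
\[
\min_v\sup_j\,[H(x,j,u,v)-F(j)]=\sup_j\min_v\,[H(x,j,u,v)-F(j)]\le0.
\]
So the compact set $\{(u,v):H(x,\cdot,u,v)\le F\}$ projects onto $\hU$. This proves \eqref{claim}.

If $\Delta_1<\infty$, take $F=\vex H(x,\cdot)+\Delta_1$. Then $H^a\le H+\Delta_1$ at $x$, and hence at every state, since $R$ does not depend on $x$. Also $H^\circ\le H+\Delta_2$ everywhere. Proposition \ref{p:upper} gives $\Pi\le(T-t)\Delta$.

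(3) Apply \eqref{claim} to an affine majorant $F$ of $H(x,\cdot)$. Each affine function $H(x,\cdot,u,a(u))$ lies below $F$, so it has the same linear part. Thus $b_1$ and $\sigma_1\sigma_1^T$ are constant on the graph of $a$, and by hypothesis $a$ is neutral. It follows that $H^\circ(x,\cdot)$ is the concave envelope of $H(x,\cdot)$.

If $F$ is convex and $\|H-F\|_\infty\le\delta$, then $F-\delta\le\vex H$, so $\Delta_1\le2\delta$. Conversely, when $\Delta_1$ is finite, $\vex H+\Delta_1/2$ is within $\Delta_1/2$ of $H$. Hence $\Delta_1$ is twice the distance from $H$ to the convex functions. In the same way, $\Delta_2$ is twice the distance to the concave ones. \qed

\medskip
We need a standard tube estimate. Let $\sigma\sigma^T\ge\lambda I$, let $y(\cdot)$ be a smooth path with $y(t)=x$, and let $\varrho>0$. Then there is $c_1>0$ such that, for all controls,
\begin{equation}\label{tube}
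P\big(|X_r-y(r)|<\varrho\text{ for all }r\in[t,T]\big)\ge c_1.
\end{equation}
To see this, put $V=\varrho^2-|X-y|^2$. While $V>0$, the drift of $V^2$ is at least $4\lambda(\varrho^2-V)-CV$, which is at least $-C'V^2$ for a large constant $C'$. So $e^{C'r}V_r^2$, stopped when $V$ reaches $0$, is a submartingale. This gives \eqref{tube} with $c_1=e^{-C'T}$.

\pf{Theorem \ref{t:rigid}} Part (1) follows from Proposition \ref{p:dpp} and Theorem \ref{t:price}(1). Part (3) follows from Propositions \ref{p:dpp} and \ref{p:upper}.

For (2), suppose that \eqref{dich} fails, and fix $t<T$ and $x$. There is $(x_0,j_0)$ with $H^\circ>H$, and there are $x_1$ and jets $j',j''$ at which $H(x_1,\cdot)$ violates midpoint convexity. Let $s=(t+T)/2$ and $L=2$. Take $(j_1,j_2)=(j_0,j_0)$ before time $s$, and $(j_1,j_2)=(j',j'')$ from time $s$ on.

By Lemma \ref{l:Hn} and continuity, there are $c_0,\varrho>0$ and numbers $\e_n\to0$ such that, for all large $n$:
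\begin{itemize}
\item $\mathsf p\ge-\e_n$ everywhere, and $\mathsf p\ge c_0$ on $[t,s)\times\{|\cdot-x_0|<\varrho\}$;
\item $\mathsf q=0$ before time $s$, and $\mathsf q\ge c_0$ on $[s,T]\times\{|\cdot-x_1|<\varrho\}$.
\end{itemize}
Apply Proposition \ref{p:core} on $[t,T]$, with $\zeta=\inf\{r\ge\tau\vee s:\mathsf q(r,\bar X_r)\le0\}\wedge T$. The expression under the expectation is always at least $-T\e_n$.

Let $y(\cdot)$ start at $x$, equal $x_0$ on the middle third of $[t,s]$, and equal $x_1$ on $[s,T]$. Consider the event in \eqref{tube} for $\bar X$. On it the expression is at least $c_0(s-t)/3-T\e_n$: use the first integral if $\tau\ge s$, and the second if $\tau<s$. Hence
\[
\Pi(t,x)\ge c_1c_0(s-t)/3-T\e_n,
\]
which is positive for large $n$. \qed

\subsection{Proof of Theorem \ref{t:term}}

Here $R$ and $H_n-H$ do not depend on $\Gamma$, and $R$ is positively homogeneous in $p$. We write $p$ for the jet $(p,0)$. For $g=0$ and $h\in C_b^\infty$, \eqref{pde} is a semilinear heat equation. So $W$ is a classical solution with bounded derivatives $\partial_tW$, $DW$ and $D^2W$, and $DW$ is uniformly continuous \cite{LSU}.

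Suppose that \eqref{dich} fails. By Proposition \ref{p:dpp}, it suffices to find $h$ with $w\ne W$. Choose $x_0,p_0$ with $H^\circ(x_0,p_0)>H(x_0,p_0)$. Choose $x_1,p_1,p_2$ at which midpoint convexity fails, and put $u_1=u^*(x_1,\frac{p_1+p_2}2)$. There are $n$ and $c_0\in(0,1)$ such that
\begin{align}
(H_n-H)(x,p)&\ge c_0&&\text{if }|x-x_0|,\ |p-p_0|\le c_0,\label{t1}\\
\min_v\big[R(x,p,u_1,v)+R(x',p',u_1,v)\big]&\ge c_0&&\text{if }|x-x_1|,\ |x'-x_1|,\ |p-p_1|,\ |p'-p_2|\le c_0.\label{t2}
\end{align}

\step{a) The payoff.} Take $h_0\in C_b^\infty$ with $Dh_0=p_0$ on $\{|x-x_0|\le c_0\}$, and let $W^0$ be its value. Fix $t<T$ such that $|DW^0-Dh_0|\le c_0/2$ on $[t,T]\times\hR^k$, and put $s=(t+T)/2$. The game will start from $(t,x_0)$.

Let $K=e^{\gamma T}$. Choose a smooth function $\phi$ with mean zero, periodic under the lattice $6K\mathbb Z^k$, such that
\[
D\phi(y)=p_1\ \text{ for }|y|\le\tfrac1{4K},\qquad D\phi(y)=p_2\ \text{ for }\tfrac1{2K}\le|y|\le2K.
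\]
Let $Q_a$ be the heat semigroup. Fix $a_0\in(0,1/2)$ with $|DQ_a\phi-D\phi|\le c_0/2$ for $a\le a_0$. For $\kappa,\eta\in(0,1)$ we use the terminal payoff
\[
h(x)=h_0(x)+\kappa\eta^{-1}\phi(x/\eta).
\]
With $a$ denoting the time to go, write
\[
DW(T-a,x)=DW^0(T-a,x)+\Phi_a(x)+Z_a(x),\qquad\Phi_a(x)=\kappa\eta^{-2}\big(DQ_{a/\eta^2}\phi\big)(x/\eta).
\]
Below, $C$ and $c'$ are positive constants independent of $\kappa$ and $\eta$, and $[\cdot]_{1/2}$ is the $\frac12$-H\"older seminorm. Since $\phi$ is periodic, $\|\Phi_a\|_\infty\le C\kappa\eta^{-2}e^{-c'a/\eta^2}$. Since $H$ is uniformly Lipschitz in $p$, Duhamel's formula gives
\[
\|Z_a\|_\infty\le C\int_0^a\frac{\|\Phi_{a'}\|_\infty+\|Z_{a'}\|_\infty}{(a-a')^{1/2}}\,da',\qquad[Z_a]_{1/2}\le C\int_0^a\frac{\|\Phi_{a'}\|_\infty+\|Z_{a'}\|_\infty}{(a-a')^{3/4}}\,da'.
\]
Splitting the integrals at $a/2$ shows that the terms in $\Phi$ are at most $C\kappa a^{-1/2}$ and $C\kappa a^{-3/4}$, respectively. Iterating the first inequality once and applying Gronwall's inequality, we obtain
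\begin{equation}\label{Z}
\|Z_a\|_\infty\le C\kappa a^{-1/2},\qquad[Z_a]_{1/2}\le C\kappa a^{-3/4}.
\end{equation}
Fix $\kappa$ so small that, for all small $\eta$, $|DW-Dh_0|\le c_0$ on $[t,s]\times\hR^k$. From now on, $o(1)$ refers to $\eta\to0$ and is uniform in $\beta$.

\step{b) Two controls.} Fix a memoryless $\beta$, and put
\[
\rho_r(x)=\max\Big\{0,\ \max_{u\in\hU_n\cup\{u_1\}}R\big(x,DW(r,x),u,\beta_r(u)\big)\Big\}.
\]
From any time on, player I can secure the regret $\rho_r(X_r)$, up to an error whose expected integral is at most $\eta$. She freezes the state on a sufficiently fine time grid and takes the best action among $\hU_n\cup\{u_1\}$ and the one given by \eqref{safe}. We call this \emph{greedy play}. Let $\bar\mu$ be greedy on $[t,T]$.

Apply Lemma \ref{l:hide} with $[t_0,t_1]=[t,s]$, $\delta_0=c_0/(2n)$ and a small $\e_0$, and take $\eta\le\eta_0$. Follow $\mu^0$ and $\mu^\eta$ until $T_\eta=T-\eta^{3/2}$, and afterwards play greedily along each of the two trajectories. Call these trajectories $X^0$ and $X^\eta$. The noise is additive, so both stay within $C(\theta+\eta^{3/2})$ of $\bar X$ on every path.

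We have $\int_t^{T_\eta}\|\Phi_{T-r}\|_\infty dr=o(1)$. Together with \eqref{Z}, this shows that each of the two controls has expected regret on $[t,T_\eta]$ at least
\[
E\int_t^{T_\eta}\rho_r(\bar X_r)\,dr-C\sqrt\theta-o(1).
\]

\step{c) The gain.} Let $y(\cdot)$ be a fixed smooth path that equals $x_0$ on $[t,s]$ and $x_1$ near $T$. Let $\cT$ be the event that $|\bar X-y|<c_0/2$ on $[t,T-\eta^2]$. By \eqref{tube}, $P(\cT)\ge c_1$.

On $\cT\cap\{\tau=s\}$, \eqref{t1} and the definition of $H_n$ give $\rho_r(\bar X_r)\ge c_0/2$ for $r\in[t,s)\setminus G$, and $|G|\le\theta$.

On $\cT\cap\{\tau_\eta\le\tau<s\}$, Gronwall's inequality gives $|X^\eta-X^0|/\eta\in[1/K,K]$ at time $T_\eta$. Afterwards this ratio changes by $O(\sqrt\eta)$. Let $z$ be a point of the period lattice nearest to $X^0_{T-\eta^2}/\eta$. By Brownian scaling, conditionally on $\cF_{T-\eta^2}$, the process $X^0/\eta$ stays within $1/(4K)$ of $z$ throughout $[T-a_0\eta^2,T]$ with probability at least $c_2>0$. Here $c_2$ does not depend on $\beta$, $\e_0$ or $\eta$, provided that $\eta$ is small.

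When this happens, $|X^\eta/\eta-z|\in[1/(2K),2K]$ on the same interval. By \eqref{Z}, for $r\in[T-a_0\eta^2,T-a_0\eta^2/2]$ the vectors
\[
\kappa^{-1}\eta^2DW(r,X^0_r)\qquad\text{and}\qquad\kappa^{-1}\eta^2DW(r,X^\eta_r)
\]
are within $c_0$ of $p_1$ and $p_2$, respectively. Both states are within $c_0$ of $x_1$ if $\e_0$ and $\eta$ are small. The reply $\beta_r(u_1)$ is the same on the two trajectories. So \eqref{t2} and homogeneity give
\[
\rho_r(X^0_r)+\rho_r(X^\eta_r)\ge c_0\kappa\eta^{-2}.
\]

Since $\rho\ge0$, the mean of the two expected total regrets is at least
\[
\frac{c_0}2(s-t-\theta)\,P(\cT,\tau=s)+\frac{c_0\kappa a_0c_2}4\big(P(\cT,\tau<s)-\e_0\big)-C\sqrt\theta-o(1).
\]
Recall that $\theta\le\e_0^2$ and $P(\cT)\ge c_1$. Choosing first $\e_0$ and then $\eta$ small makes this larger than a positive constant that does not depend on $\beta$. By \eqref{regret}, $w(t,x_0)>W(t,x_0)$. \qed

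\end{document}
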